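\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\textsc{OLS Weights Without Linearity in the Propensity Score:\\ Sharp Forms of Weight Reversal}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Słoczyński (2022) writes the OLS coefficient on a binary treatment as a weighted average of two parameters, with the smaller group tending to receive the larger weight. These parameters are the average effects on the treated and untreated if mean potential outcomes are linear in the propensity score. I remove this restriction. Under arbitrary heterogeneity, reversing the two group shares reproduces the coefficient up to the range of stratum effects times the $R^2$ of treatment on the controls. If stratum effects are monotone in the propensity score, the coefficient is exactly a convex combination of the two group effects, and its weight is a mixture of Słoczyński's weights. The same mixture applies at every treated share, and the weight obeys closed-form bounds that use no outcome data. The error bound, the class of mixtures, and the weight bounds are all sharp. The results cover nonparametric controls and, through an equivalent stratified design, linear controls with a misspecified propensity score.
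\end{abstract}

\section{Introduction}

A regression of an outcome $y$ on a binary treatment $d$ and a row vector of controls $X$,
\begin{equation}\label{ols}
y=\alpha+\tau d+X\beta+u,
\end{equation}
delivers a single effect even when effects differ across units. Słoczyński (2022, Theorem 1) explains whose effect this is. Let $\rho$ be the treated share, $p(X)$ the linear projection of $d$ on $(1,X)$, and $V_j$ the variance of $p(X)$ given $d=j$. He shows that $\tau$ is a convex combination of one parameter for each group, where the weight on the \emph{untreated} group is
\begin{equation}\label{w0}
w_0=\frac{\rho V_1}{\rho V_1+(1-\rho)V_0}.
\end{equation}
When $V_1=V_0$, this weight is the share of \emph{treated} units. He calls this weight reversal.

The two parameters in that theorem come from regressions of $y$ on the scalar $p(X)$. To equate them with the average effects on the treated (ATT) and untreated (ATU), he assumes that both mean potential outcomes are linear in $p(X)$. If effects are only monotone in the propensity score, the best available results place $\tau$ somewhere between ATT and ATU, provided that the controls span the true propensity score (Humphreys, 2025; Tian, Yang, and Ding, 2026). They give no bound on the weight beyond $[0,1]$, and they do not say how it responds to the size of the groups.

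In this paper I establish weight reversal without linearity. A preliminary result shows that a regression with arbitrary linear controls is equivalent to a stratified design, so that one can speak of stratum effects and stratum propensity scores in general. The main theorem then has three parts. First, whatever the stratum effects, $\tau$ differs from $(1-\rho)\,\mathrm{ATT}+\rho\,\mathrm{ATU}$ by at most their range times the $R^2$ from regressing $d$ on the controls. Second, if they are monotone in the propensity score, then $\tau$ is exactly a convex combination of ATT and ATU. The weight is an average of expressions of the form (\ref{w0}) over a distribution of variance ratios, and this distribution stays fixed when the groups are resized. Enlarging a group therefore always moves the estimand away from that group's effect. Third, this weight lies in an explicit subinterval of the range of the propensity score.

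A second theorem shows that none of the three parts can be improved. Słoczyński's theorem is recovered as the case of two strata, where monotonicity is automatic and the interval is the single point $w_0$.

Section \ref{sec:theory} gives an example, the results, and a comparison with earlier work. Section \ref{sec:num} contains two numerical illustrations, and Section \ref{sec:concl} concludes. The appendices provide the proofs and extend the analysis to instrumental variables, Poisson regression, and nonbinary treatments.

\section{Weight Reversal Without Linearity}\label{sec:theory}

\subsection{Leading Example}

Suppose that $X$ indicates three strata. Treated units are spread over them in proportions $7:10:28$ and untreated units in proportions $28:10:7$. With $\rho=0.8$, the propensity scores are $1/2$, $4/5$, and $16/17$, and (\ref{w0}) gives $w_0=0.756$.

If the stratum effects are $(0,0,1)$, then $\mathrm{ATT}=0.622$, $\mathrm{ATU}=0.156$, and $\tau=0.230$. The weight on ATU is $68/81=0.840$. If they are $(0,1,1)$, the weight is $58/81=0.716$. Neither pattern is linear in the propensity score, and neither weight equals $w_0$. Yet in both cases a group that makes up a fifth of the population receives more than 70\% of the weight.

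The results below imply that \emph{every} monotone pattern of effects gives a weight between $58/81$ and $68/81$. They also imply that, for each such pattern, the weight rises from zero to one with the treated share.

\subsection{Main Result}

I begin with descriptive estimands and postpone potential outcomes to the next subsection. Write $\E_j$ for the expectation given $d=j$, and let $\mathcal G$ be a linear space of functions of $X$. For $s\in(0,1)$, let $\tau(s)$ be the minimizing value of $c$ in
\begin{equation}\label{crit}
\min_{c\in\mathbb R,\;g\in\mathcal G}\; s\,\E_1\big[(y-c-g(X))^2\big]+(1-s)\,\E_0\big[(y-g(X))^2\big].
\end{equation}
The usual estimand is $\tau=\tau(\rho)$. Other values of $s$ arise when one group is oversampled, randomly thinned, or given a different regression weight.

\begin{assumption}\label{a1}
$0<\rho<1$, $\E(y^2)<\infty$, and one of the following holds.
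\begin{itemize}
\item[(L)] $\mathcal G$ consists of the affine functions of $X\in\mathbb R^K$, $\E\|X\|^2<\infty$, and $\Sigma_j=\Var(X\mid d=j)$ is nonsingular for $j=0,1$.
\item[(N)] $\mathcal G$ consists of all square-integrable functions of $X$, $0<\mathrm P(d=1\mid X)<1$ almost surely, and $\E(y\mid X,d=1)-\E(y\mid X,d=0)$ is integrable.
\end{itemize}
\end{assumption}

Case (L) is the regression in (\ref{ols}), and case (N) is the partially linear regression. Let $p(X)$ be the projection of $d$ on $\mathcal G$, and let $R^2=\Var[p(X)]/\Var(d)$.

\begin{assumption}\label{a2}
$R^2>0$.
\end{assumption}

Let $\mu_j(X)$ be the linear projection of $y$ on $(1,X)$ within group $j$ in case (L), and $\E(y\mid X,d=j)$ in case (N). The two group effects are
\[
\tau_j=\E_j[\theta(X)],\qquad \theta(X)=\mu_1(X)-\mu_0(X),\qquad j=0,1 .
\]
These are the regression adjustment, or Oaxaca--Blinder, estimands. They control for the whole vector $X$ and do not change when the groups are resized. Finally, define
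\[
\omega(s,\kappa)=\frac{s\kappa}{s\kappa+1-s},
\]
so that (\ref{w0}) reads $w_0=\omega(\rho,V_1/V_0)$.

The next step is to summarize the regression by a set of strata, indexed by $r>0$. The summary consists of their distribution $Q_j$ in each group and their effects $h(r)$. In case (N), let
\[
r(X)=\frac{(1-\rho)\,p(X)}{\rho\,[1-p(X)]}.
\]
Then $Q_j$ is the law of $r(X)$ given $d=j$, and $h(r)=\E_0[\theta(X)\mid r(X)=r]$.

In case (L), define the linear map $M:\mathcal G\to\mathcal G$ by $\E_0[(Mf)g]=\E_1[fg]$ for all $f,g\in\mathcal G$. It is self-adjoint and positive definite for the inner product $\E_0[fg]$. Hence the constant function has a unique expansion $1=\psi_1+\dots+\psi_n$ into nonzero eigenfunctions of $M$ with distinct eigenvalues $0<r_1<\dots<r_n$, where $n\le K+1$. Set
\begin{equation}\label{strata}
Q_j(\{r_k\})=\E_j(\psi_k),\qquad h(r_k)=\frac{\E_1(y\psi_k)}{\E_1(\psi_k)}-\frac{\E_0(y\psi_k)}{\E_0(\psi_k)}.
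\end{equation}
If the controls are saturated, $\psi_k$ is the indicator of $r(X)=r_k$ and the two definitions agree. Otherwise $\psi_k$ may take negative values, but it plays the role of a stratum indicator in every calculation that follows.

\begin{lemma}[Equivalent Stratified Design]\label{lem:strata}
Under Assumption \ref{a1}, $Q_0$ and $Q_1$ are probability measures, $Q_1(dr)=r\,Q_0(dr)$, and $h$ is integrable under both. Moreover:
\begin{itemize}
\item[(i)] For $j=0,1$ and all $s\in(0,1)$,
\[
\tau_j=\int h\,dQ_j,\qquad \tau(s)=\frac{\int h(r)(1-s+sr)^{-1}\,Q_1(dr)}{\int(1-s+sr)^{-1}\,Q_1(dr)}.
\]
\item[(ii)] Under $Q_j$, the variable $\lambda=\omega(\rho,r)$ has the same mean and variance as $p(X)$ given $d=j$.
\item[(iii)] For a given law of $(d,X)$, every bounded measurable function of $r$ is the function $h$ of some outcome.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lem}.
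\end{proof}

I call $\lambda$ the stratum propensity score; in case (N) it is the true propensity score. Let $\E_Q$ denote the expectation under $Q=\rho Q_1+(1-\rho)Q_0$. Let $r_-,r_+$ be the essential infimum and supremum of $r$ under $Q$, and let $a,b$ be those of $\lambda$. Write $\osc(h)$ for the essential supremum of $h$ minus its essential infimum.

\begin{assumption}[Monotone Effects]\label{a3}
The function $h$ is monotone on a set of $Q$-probability one and is not almost surely constant.
\end{assumption}

Either direction of monotonicity is allowed. Constant $h$ is excluded only because then $\tau(s)=\tau_1=\tau_0$ for all $s$.

\begin{theorem}[Weight Reversal]\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{itemize}
\item[(a)] With $\tau_*=\E_Q[(\lambda-\rho)^2h]/\E_Q[(\lambda-\rho)^2]$,
\[
(1-\rho)\,\tau_1+\rho\,\tau_0=(1-R^2)\,\tau+R^2\,\tau_* .
\]
Consequently, $\big|\tau-(1-\rho)\tau_1-\rho\tau_0\big|\le R^2\osc(h)$.

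\item[(b)] If Assumption \ref{a3} also holds, then $\tau_1\ne\tau_0$ and there is a unique probability measure $\nu$ on $(0,\infty)$ such that, for all $s\in(0,1)$,
\begin{equation}\label{mix}
\tau(s)=[1-W(s)]\,\tau_1+W(s)\,\tau_0,\qquad W(s)=\int\frac{s\kappa}{s\kappa+1-s}\,\nu(d\kappa).
\end{equation}
This measure is concentrated on $[r_-,r_+]$.

\item[(c)] Under the conditions of (b), $\underline w\le W(\rho)\le\overline w$, where
\[
\underline w=a+\frac{R^2}{1-R^2}\cdot\frac{a(1-a)}{\rho-a},\qquad
\overline w=b-\frac{R^2}{1-R^2}\cdot\frac{b(1-b)}{b-\rho}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Part (a) restricts neither the shape of $h$ nor the ratio $V_1/V_0$, and it allows propensity scores arbitrarily close to zero and one. Part (b) keeps the functional form of (\ref{w0}) and replaces the single variance ratio by a distribution. In case (L), $\nu$ is supported on the eigenvalues of $\Sigma_0^{-1}\Sigma_1$, each of which is the treated-to-untreated variance ratio of a linear index of $X$ (Appendix \ref{app:linear}). The substance of (b) is that monotonicity makes all the mixing weights nonnegative. Part (c) implies that the weight on the untreated group lies within the range of the probability of being treated.

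\begin{theorem}[Sharpness]\label{thm:sharp}\leavevmode
\begin{itemize}
\item[(a)] For any $\rho,R^2\in(0,1)$ and $\varepsilon>0$, there is a design with three strata and these values of $\rho$ and $R^2$ in which $\osc(h)=1$, $\tau_1=\tau_0$, and $\tau-\tau_1>R^2-\varepsilon$.
\item[(b)] Every probability measure $\nu$ on $(0,\infty)$ occurs in (\ref{mix}) for some population that satisfies Assumptions \ref{a1}(N), \ref{a2}, and \ref{a3}.
\item[(c)] For any law of $(d,X)$ allowed by Assumptions \ref{a1} and \ref{a2}, every number in $(\underline w,\overline w)$ equals $W(\rho)$ for some outcome that satisfies Assumption \ref{a3}.
\item[(d)] If $\phi:(0,1)\to\mathbb R$ is not monotone, there is a design with three strata in which $h=\phi(\lambda)$ and $\tau\ne\tau_1=\tau_0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

Since $\tau_1=\tau_0$ in part (a), no other weights that sum to one could lower the constant $R^2$. Part (b) shows that (\ref{mix}) describes exactly the set of possible weight functions. Part (d) shows that monotonicity is the weakest shape restriction that delivers a convex combination in all designs.

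The next result locates the original theorem within this framework. Let $q(\lambda)$ be the residual from the linear projection of $\lambda^2$ on $(1,\lambda)$ under $Q$.

\begin{corollary}[The Original Weights]\label{cor:orig}
Under Assumptions \ref{a1} and \ref{a2},
\[
\tau=(1-w_0)\,\tau_1+w_0\,\tau_0-\frac{\E_Q[q(\lambda)h]}{\E_Q[\lambda(1-\lambda)]}.
\]
The last term vanishes if $h$ is affine in $\lambda$. It vanishes for all outcomes if and only if there are exactly two strata.
\end{corollary}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

To obtain Theorem 1 of Słoczyński (2022), replace $X$ by the scalar $p(X)$, which leaves $\tau$ and $w_0$ unchanged. His assumptions then imply Assumptions \ref{a1}(L) and \ref{a2}, and $\tau_1,\tau_0$ become his average partial linear effects. With one control there are two strata, so the remainder is zero.

\subsection{Causal Interpretation}

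Let $y=d\,y(1)+(1-d)\,y(0)$, with integrable potential outcomes. Write $\tau_{ATT}$, $\tau_{ATU}$, and $\tau_{ATE}$ for the mean of $y(1)-y(0)$ among treated units, untreated units, and all units.

\begin{assumption}\label{a4}
For $j=0,1$, $\E[y(j)\mid X,d]=\E[y(j)\mid X]$. In case (L), these conditional means are also affine in $X$.
\end{assumption}

\begin{corollary}[Causal Interpretation]\label{cor:causal}
Under Assumptions \ref{a1} and \ref{a4}, $\tau_1=\tau_{ATT}$ and $\tau_0=\tau_{ATU}$. Thus Theorem \ref{thm:main} applies to these parameters.
\end{corollary}
\begin{proof}
Assumption \ref{a4} gives $\mu_j(X)=\E[y(j)\mid X]$, so $\theta(X)=\E[y(1)-y(0)\mid X,d]$. Now average within each group.
\end{proof}

In case (N), no functional form is imposed, and Assumption \ref{a3} says that the average gain from treatment rises, or falls, with the propensity score. If that score is affine in $X$, the coefficient in (\ref{ols}) equals the partially linear coefficient, so the conclusions at $s=\rho$ apply to it as well.

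In case (L), the true propensity score is unrestricted. The mean potential outcomes may have any two slope vectors, whereas linearity in $p(X)$ forces both to be multiples of the slope vector of $p(X)$. The cost is that $h$ refers to the constructed strata in (\ref{strata}). Its monotonicity and its range should be computed from that formula, because they need not match those of the conditional effect given the true propensity score. The computation uses only first and second moments within each group.

\subsection{Implications of Theorem \ref{thm:main}}

The first implication concerns bias. Let $\Gamma=\tau_{ATU}-\tau_{ATT}$.

\begin{corollary}\label{cor:bias}
Under Assumptions \ref{a1}, \ref{a2}, and \ref{a4},
\[
|\tau-\tau_{ATT}-\rho\,\Gamma|=|\tau-\tau_{ATE}-(2\rho-1)\,\Gamma|\le R^2\osc(h).
\]
If Assumption \ref{a3} also holds, then
\[
\frac{\tau-\tau_{ATT}}{\Gamma}\in[\underline w,\overline w],\qquad
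\frac{\tau-\tau_{ATE}}{\Gamma}\in[\underline w+\rho-1,\;\overline w+\rho-1].
\]
\end{corollary}
\begin{proof}
Use $\tau_{ATE}=\tau_{ATT}+(1-\rho)\Gamma$ in parts (a) and (c) of Theorem \ref{thm:main}.
\end{proof}

The numbers $\rho$ and $2\rho-1$ are the rules of thumb that Słoczyński (2022) derives from linearity together with $V_1=V_0$. Corollary \ref{cor:bias} bounds their error when both conditions fail. Its second statement gives interval versions of his diagnostics, which depend only on the law of $(d,X)$. For instance, if the propensity score is uniform on $[0.75,0.95]$ in case (N), the weight on ATU is between $0.80$ and $0.94$ for all monotone effects. The interval is uninformative when $a=0$ and $b=1$, and by Theorem \ref{thm:sharp}(c) this cannot be avoided.

The second implication concerns the size of the groups, and it holds for any $a$ and $b$.

\begin{corollary}\label{cor:size}
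Under Assumptions \ref{a1}--\ref{a3}, $W(s)$ increases strictly from zero to one, and
\[
0<\frac{d\logit W(s)}{d\logit s}\le1 ,
\]
with equality if and only if $\nu$ is a point mass. In particular, there is exactly one $s$ at which $\tau(s)=\rho\tau_1+(1-\rho)\tau_0$.
\end{corollary}
\begin{proof}
The limits follow by dominated convergence. The derivative of $\omega(s,\kappa)$ with respect to $\logit s$ is $\omega(1-\omega)$. Hence the derivative of $W$ is $\int\omega(1-\omega)\,d\nu=W(1-W)-\Var_\nu(\omega)$, which lies in $(0,W(1-W)]$.
\end{proof}

Słoczyński (2022) finds in two data sets that downweighting untreated units pulls the estimate toward ATU. Corollary \ref{cor:size} proves that this must happen under monotone effects. The conclusion does not follow from (\ref{w0}), because reweighting also changes $p(X)$, $V_1/V_0$, and the two parameters in his theorem. In fact, $w_0$ can \emph{fall} as the treated share grows. Appendix \ref{app:linear} gives the exact condition for this to be possible.\footnote{His own monotonicity proposition concerns a different experiment. It shifts the intercept of a linear propensity score with the marginal law of $X$ fixed, which changes the composition of both groups.}

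\subsection{Related Work}

Angrist (1998) and Aronow and Samii (2016) show that OLS weights conditional effects by the conditional variance of treatment when the propensity score is linear in $X$. This is the overlap weighting of Li, Morgan, and Zaslavsky (2018), and case (N) of Lemma \ref{lem:strata} restates it. In case (L), the nodes and masses of $Q$ are those of the Lebesgue quadrature of Malyshkin (2018). I use that construction to reproduce $\tau(s)$, $\tau_1$, and $\tau_0$ simultaneously. Elder, Goddeeris, and Haider (2010) relate $\tau$ to the Oaxaca--Blinder estimands with one control. Chattopadhyay and Zubizarreta (2023) show that, with several controls, OLS targets a matrix-weighted average of the two covariate means. Diagonalizing their formula gives a version of (\ref{mix}) with mixing weights of unknown sign.

Apart from Słoczyński (2022), the closest results are those of Humphreys (2025) and Tian, Yang, and Ding (2026). Humphreys proves that $0\le W(\rho)\le1$ for finitely many strata with monotone effects. Tian, Yang, and Ding extend this to case (N) and to instrumental variables. They also express $\tau_1-\tau$ and $\tau-\tau_0$ as multiples of within-group covariances between effects and the propensity score, which gives a necessary and sufficient condition for bracketing. My proof of Theorem \ref{thm:main}(c) starts from one of their identities. Under the same monotonicity assumption, it replaces $[0,1]$ by the sharp interval for each design, while part (b) determines how the weight can vary with the treated share.

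Matsouaka and Zhou (2020) relate the position of the overlap estimand to $\rho$ and $V_1/V_0$. Matsouaka, Liu, and Zhou (2022) suggest that, under some conditions, $\rho$ alone may indicate how it weighs ATT and ATU, and they explore this by simulation. Theorem \ref{thm:main}(a) is an exact statement of this kind with a sharp error bound. Its proof is elementary, but I have not seen it stated. Kwon and Sun (2025) and Poirier and Słoczyński (2026) use bounds on heterogeneity to control the distance between a regression estimand and a single target parameter. Here the comparison is with a combination of two targets, and the error is proportional to the variance of the propensity score.

\section{Numerical Illustrations}\label{sec:num}

Both illustrations are exact population calculations.

\subsection{Three Strata}

In the leading example, $r$ takes the values $1/4$, $1$, and $4$. Let $t=s/(1-s)$. For effects $(0,0,1)$, Lemma \ref{lem:strata} gives
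\[
\tau(s)=\frac{14\,(4+t)(1+t)}{45\,(2+t)(1+2t)},\qquad W(s)=\tfrac29\,\omega(s,\tfrac12)+\tfrac79\,\omega(s,2).
\]
For effects $(0,1,1)$, the masses $2/9$ and $7/9$ are exchanged. At $\rho=0.8$ we have $R^2=7/34$, $\underline w=58/81$, and $\overline w=68/81$, so these two patterns attain the bounds.

\begin{table}[ht]
\centering
\caption{The Estimand at Different Treated Shares}\label{tab}
\medskip
\begin{tabular}{lcccccc}
\hline\hline
Effects & $\tau_1$ & $\tau(0.2)$ & $\tau(0.5)$ & $\tau(0.8)$ & $\tau_0$ & $W(0.8)$\\
\hline
$(0,0,1)$ & 0.622 & 0.490 & 0.346 & 0.230 & 0.156 & 0.840\\
$(0,1,1)$ & 0.844 & 0.770 & 0.654 & 0.510 & 0.378 & 0.716\\
$(0,1,0)$ & 0.222 & 0.280 & 0.309 & 0.280 & 0.222 & undefined\\
\hline
\end{tabular}
\end{table}

The last row of Table \ref{tab} violates Assumption \ref{a3}. The two group effects coincide, $\tau(s)$ exceeds both, and only part (a) of Theorem \ref{thm:main} applies.

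\subsection{Two Linear Controls}

Let $\Sigma_0=I$, $\Sigma_1=\mathrm{diag}(1/9,9)$, $\E_1X-\E_0X=(1,3)$, and $\rho=1/2$. Let $y(0)=0$ and $y(1)=p(X)$, so that the original linearity assumption holds. By the formulas in Appendix \ref{app:linear}, $\nu$ puts equal mass on $1/9$ and $9$.

At $s=1/3$, $1/2$, and $2/3$, the weight on ATU is therefore $0.435$, $0.500$, and $0.565$. Recomputing (\ref{w0}) at these shares gives $0.537$, $0.500$, and $0.463$. The original weight is exact at the share where linearity holds, but it moves in the opposite direction from the weight on ATU when the groups are resized.

\section{Conclusion}\label{sec:concl}

Weight reversal does not depend on linearity in the propensity score. It holds approximately under any pattern of effects, with an error governed by the $R^2$ of the treatment equation. Under monotone effects, the OLS estimand is an exact convex combination of the two group effects, and each group's weight falls as its share rises. Researchers who report the treated share can add $R^2$ and the interval $[\underline w,\overline w]$ without using outcome data. I have studied estimands only, and inference on these diagnostics remains to be developed.

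\appendix
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}\arabic{subsection}}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:strata}}\label{app:lem}

\emph{Case (N).} By Bayes' rule, $r(X)$ is the density of the law of $X$ in group one with respect to its law in group zero. Hence $Q_1(dr)=rQ_0(dr)$ and $\int|h|\,dQ_j\le\E_j|\theta(X)|<\infty$. For bounded $\varphi$ and $j=0,1$, we also have $\E_j[\theta(X)\varphi(r(X))]=\int h\varphi\,dQ_j$.

Let $\E^s$ refer to the population with treated share $s$. Its propensity score is $e=\omega(s,r(X))$. Partialling out $X$ in (\ref{crit}) gives
\[
\tau(s)=\frac{\E^s[(d-e)y]}{\E^s[(d-e)^2]}=\frac{\E^s[e(1-e)\theta(X)]}{\E^s[e(1-e)]}=\frac{\E_1[(1-e)\theta(X)]}{\E_1[1-e]}.
\]
Since $1-e=(1-s)/(1-s+sr(X))$, part (i) follows. Part (ii) holds because $p(X)=\omega(\rho,r(X))$. For (iii), take $y=d\,h(r(X))$.

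\medskip\noindent
\emph{Case (L).} By construction,
\begin{equation}\label{eig}
\E_1(\psi_kg)=r_k\,\E_0(\psi_kg)\qquad\text{for all }g\in\mathcal G .
\end{equation}
The $\psi_k$ are orthogonal under $\E_0$, and by (\ref{eig}) also under $\E_1$. Since they sum to one, $q_{jk}=\E_j(\psi_k)=\E_j(\psi_k^2)>0$ and $\sum_kq_{jk}=1$. Also, $q_{1k}=r_kq_{0k}$.

By (\ref{eig}), the orthogonal complement of $\{\psi_1,\dots,\psi_n\}$ in $\mathcal G$ is the same under $\E_0$ and $\E_1$. Its elements have mean zero in both groups. Write each $g\in\mathcal G$ as $\sum_kg_k\psi_k+g^\perp$, with $g^\perp$ in this complement. The coefficients of $\mu_j$ are $\mu_{jk}=\E_j(y\psi_k)/q_{jk}$. Thus $h(r_k)=\mu_{1k}-\mu_{0k}$ and $\tau_j=\sum_kq_{jk}h(r_k)$.

Replacing $y$ by $\mu_j(X)$ in group $j$ changes the criterion in (\ref{crit}) by a constant. Up to terms that involve neither $c$ nor the $g_k$, the criterion is then
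\[
\sum_k\Big[s\,q_{1k}(\mu_{1k}-c-g_k)^2+(1-s)\,q_{0k}(\mu_{0k}-g_k)^2\Big].
\]
Minimizing over each $g_k$ leaves
\[
s(1-s)\sum_k\frac{q_{1k}}{1-s+sr_k}\,[h(r_k)-c]^2,
\]
and minimizing over $c$ proves (i).

Let $\lambda_k=\omega(\rho,r_k)$. For $g\in\mathcal G$, (\ref{eig}) gives
\[
\E\Big[g\sum_k\lambda_k\psi_k\Big]=\sum_k\lambda_k(\rho r_k+1-\rho)\,\E_0(\psi_kg)=\rho\sum_k\E_1(\psi_kg)=\E(dg).
\]
Hence $p(X)=\sum_k\lambda_k\psi_k$. It follows that $\E_j[p(X)^m]=\sum_kq_{jk}\lambda_k^m$ for $m=1,2$, which is (ii). For (iii), take $y=d\sum_kh(r_k)\psi_k(X)$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:orig}}\label{app:main}

I use two classical facts about complete Bernstein functions (Schilling, Song, and Vondraček, 2012, Theorems 6.2 and 7.3). In both, the constants are nonnegative, and the measures are positive measures on $(0,\infty)$ that integrate $(1+u)^{-1}$.

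\begin{itemize}
\item[(F1)] Suppose that $f:(0,\infty)\to[0,\infty)$ has a finite limit at zero and extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\im\zeta\cdot\im f(\zeta)\ge0$. Then
\[
f(\zeta)=c_0+c_1\zeta+\int\frac{\zeta}{\zeta+u}\,\sigma(du).
\]
\item[(F2)] If $f\not\equiv0$ has such a representation, then $1/f(t)=c_0'/t+c_1'+\int(t+u)^{-1}\sigma'(du)$ for $t>0$.
\end{itemize}

The main step is the following lemma.

\begin{lemma}\label{lem:pick}
Let $P$ be a probability measure on $(0,\infty)$, under which $r$ has essential infimum $r_-$ and essential supremum $r_+$. Let $h$ be monotone and not almost surely constant, with $\int(1+|h|)(1+1/r)\,dP<\infty$. Define
\[
G(t)=\int\frac{P(dr)}{1+tr},\qquad H(t)=\int\frac{h(r)\,P(dr)}{1+tr},\qquad T(t)=\frac{H(t)}{G(t)},
\]
and let $T_0=\int h\,dP$ and $T_\infty=\int hr^{-1}dP\big/\int r^{-1}dP$. Then $T_0\ne T_\infty$, and there is a unique probability measure $\nu$ on $(0,\infty)$ such that
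\[
T(t)=T_0+(T_\infty-T_0)\int\frac{t\kappa}{1+t\kappa}\,\nu(d\kappa)\qquad\text{for all }t>0 .
\]
It is concentrated on $[r_-,r_+]$.
\end{lemma}

\begin{proof}
Changing the sign of $h$ if necessary, let it be nondecreasing. Then
\[
T_0-T_\infty=\frac{\iint[h(r)-h(r')]\,(1/r'-1/r)\,P(dr)P(dr')}{2\int r^{-1}dP}>0 .
\]
By dominated convergence, $T(t)\to T_0$ as $t\to0$. Applying it to $tH(t)$ and $tG(t)$ shows that $T(t)\to T_\infty$ as $t\to\infty$.

Let $\Omega$ be the complex plane with the real numbers in $[-1/r_-,-1/r_+]$ removed, where $1/0=\infty$ and $1/\infty=0$. On compact subsets of $\Omega$, $|1+\zeta r|$ is bounded away from zero, uniformly over the support of $P$. Hence $G$ and $H$ are analytic on $\Omega$. Define the positive measure $m_\zeta(dr)=|1+\zeta r|^{-2}P(dr)$. For nonreal $\zeta$,
\[
\im G(\zeta)=-\im\zeta\int r\,m_\zeta(dr)\ne0 .
\]
For real $\zeta\in\Omega$, the integrand of $G$ has constant sign. Thus $G$ has no zeros in $\Omega$, and
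\[
f=\frac{T_0-T}{T_0-T_\infty}
\]
is analytic on $\Omega$ and real on $\Omega\cap\mathbb R$.

For nonreal $\zeta$, we have $\im[(1+\bar\zeta r)(1+\zeta r')]=(r'-r)\im\zeta$. Therefore
\begin{align*}
|G(\zeta)|^2\im T(\zeta)=\im\big[H(\zeta)\overline{G(\zeta)}\big]
&=\im\zeta\iint h(r)(r'-r)\,m_\zeta(dr)\,m_\zeta(dr')\\
&=-\frac{\im\zeta}{2}\iint[h(r)-h(r')](r-r')\,m_\zeta(dr)\,m_\zeta(dr').
\end{align*}
The integrals converge absolutely because $(1+r)|1+\zeta r|^{-2}$ is bounded in $r$. The last integrand is nonnegative by monotonicity, so $\im\zeta\cdot\im f(\zeta)\ge0$.

For $t>0$, it follows that $f'(t)=\lim_{\epsilon\downarrow0}\im f(t+i\epsilon)/\epsilon\ge0$. Since $f(0+)=0$ and $f(\infty)=1$, we have $0\le f\le1$ on $(0,\infty)$, and (F1) applies. The two limits force $c_0=c_1=0$ and, by monotone convergence, $\sigma((0,\infty))=1$. Let $\nu$ be the image of $\sigma$ under $u\mapsto\kappa=1/u$. Since $t/(t+u)=t\kappa/(1+t\kappa)$, this gives the representation.

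Finally, for $x>0$,
\[
\im f(-x+i\epsilon)=\int\frac{\epsilon}{(u-x)^2+\epsilon^2}\,u\,\sigma(du).
\]
As $\epsilon\downarrow0$, the measures with these densities converge vaguely on $(0,\infty)$ to $\pi u\,\sigma(du)$. This is the Stieltjes inversion formula, and it shows that $f$ determines $\sigma$. The densities tend to zero locally uniformly on $\{x>0:-x\in\Omega\}$, because $f$ is analytic and real at those points. So $\sigma$ is concentrated on $[1/r_+,1/r_-]$, and $\nu$ on $[r_-,r_+]$.
\end{proof}

\noindent\emph{Preliminaries.} The densities of $Q_1$ and $Q_0$ with respect to $Q$ are $\lambda/\rho$ and $(1-\lambda)/(1-\rho)$. By Lemma \ref{lem:strata}(i),
\begin{equation}\label{three}
\tau_1=\frac{\E_Q[\lambda h]}{\rho},\qquad \tau_0=\frac{\E_Q[(1-\lambda)h]}{1-\rho},\qquad \tau=\frac{\E_Q[\lambda(1-\lambda)h]}{\E_Q[\lambda(1-\lambda)]}.
\end{equation}
By Lemma \ref{lem:strata}(ii),
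\[
\E_Q\lambda=\rho,\qquad \Var_Q(\lambda)=\rho(1-\rho)R^2,\qquad \E_Q[\lambda(1-\lambda)]=\rho(1-\rho)(1-R^2)>0 .
\]
Assumption \ref{a2} therefore gives $a<\rho<b$.

\medskip\noindent\emph{Part (a).} Multiply the identity
\[
(1-\rho)^2\lambda+\rho^2(1-\lambda)=\lambda(1-\lambda)+(\lambda-\rho)^2
\]
by $h/[\rho(1-\rho)]$, take expectations, and use (\ref{three}). This proves the equality. Both $\tau$ and $\tau_*$ are averages of $h$ with nonnegative weights, so $|\tau-\tau_*|\le\osc(h)$, which proves the bound.

\medskip\noindent\emph{Part (b).} Apply Lemma \ref{lem:pick} with $P=Q_1$ and $t=s/(1-s)$. Since $r^{-1}Q_1(dr)=Q_0(dr)$, Lemma \ref{lem:strata} gives the integrability condition, as well as $T_0=\tau_1$, $T_\infty=\tau_0$, and $T(t)=\tau(s)$.

\medskip\noindent\emph{Part (c).} Let $h$ be nondecreasing, without loss of generality. Put $m_1=\E_Q(\lambda^2)/\rho=\rho+(1-\rho)R^2$. From (\ref{three}),
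\begin{equation}\label{AB}
\begin{aligned}
A&=\E_Q[\lambda(\lambda-m_1)h]=\rho(1-\rho)(1-R^2)(\tau_1-\tau),\\
B&=\E_Q[(\lambda-\rho)h]=\rho(1-\rho)(\tau_1-\tau_0).
\end{aligned}
\end{equation}
In case (N) these identities appear in Tian, Yang, and Ding (2026, Theorem 1). Here $B>0$, and $(1-R^2)W(\rho)=A/B$.

For $x\in\{a,b\}$, let $c_x=x(x-m_1)/(x-\rho)$. The monic quadratic
\[
\lambda(\lambda-m_1)-c_x(\lambda-\rho)
\]
vanishes at $\lambda=x$, so it equals $(\lambda-x)(\lambda-x')$ for some $x'$. It also has mean zero under $Q$. Since $\lambda-x$ does not change sign, $dQ^x=\frac{\lambda-x}{\rho-x}\,dQ$ is a probability measure, and $x'$ must be the mean of $\lambda$ under $Q^x$. Hence
\[
A-c_xB=(\rho-x)\,\Cov_{Q^x}(\lambda,h).
\]
The covariance is nonnegative because $\lambda$ and $h$ are both nondecreasing in $r$. Taking $x=a$ and $x=b$ gives $c_a\le A/B\le c_b$. Finally, $m_1-x=(\rho-x)(1-R^2)+(1-x)R^2$, so
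\[
\frac{c_x}{1-R^2}=x+\frac{R^2}{1-R^2}\cdot\frac{x(1-x)}{\rho-x}.
\]
This equals $\underline w$ at $x=a$ and $\overline w$ at $x=b$. \qed

\medskip\noindent\emph{Corollary \ref{cor:orig}.} The identities in (\ref{AB}) hold for any $h$. Under $Q_j$, $\lambda$ has variance $V_j$. Its mean under $Q_1$ is $m_1$, which exceeds its mean under $Q_0$ by $R^2$. The law of total variance then gives
\[
\rho V_1+(1-\rho)V_0=(1-R^2)\Var_Q(\lambda).
\]
The variable $\lambda(\lambda-m_1)$ has mean zero under $Q$, and its covariance with $\lambda$ is $\rho V_1$. Therefore
\[
\lambda(\lambda-m_1)=(1-R^2)\,w_0\,(\lambda-\rho)+q(\lambda).
\]
Thus $A=(1-R^2)w_0B+\E_Q[q(\lambda)h]$, and (\ref{AB}) yields the formula. The residual $q$ is orthogonal to affine functions of $\lambda$, and it is zero if $\lambda$ takes two values. Otherwise it is not almost surely zero, and the choice $h=q(\lambda)$, allowed by Lemma \ref{lem:strata}(iii), gives a nonzero remainder. \qed

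\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\emph{Part (a).} For small $\eta>0$, let $m=R^2/(1-\eta)^2<1$. Take three strata with propensity scores $\rho\eta$, $\rho$, and $1-(1-\rho)\eta$, and with population masses $m(1-\rho)$, $1-m$, and $m\rho$. The score has mean $\rho$ and variance $m(1-\eta)^2\rho(1-\rho)=R^2\rho(1-\rho)$. Let $h$ indicate the middle stratum. By (\ref{three}), $\tau_1=\tau_0=1-m$ and $\tau=(1-m)/(1-R^2)$. As $\eta\to0$, $\tau-\tau_1\to R^2$.

\medskip\noindent\emph{Part (b).} Let $\sigma$ be the image of $\nu$ under $\kappa\mapsto1/\kappa$, and let $f(t)=\int t(t+u)^{-1}\sigma(du)$. Define
\[
\Phi(t)=1+2t+(1-t)f(t)=1+t+\int\frac{t}{t+u}\,(1+u)\,\sigma(du).
\]
The second expression shows that (F2) applies to $\Phi$. The first shows that $\Phi(0+)=1$, $\Phi(1)=3$, and $\Phi(t)/t\to1$ as $t\to\infty$. The two limits imply that $c_0'=c_1'=0$, $\int u^{-1}\sigma'(du)=1$, and $\sigma'((0,\infty))=1$.

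Let $Q_0$ be the image of $\sigma'$ under $u\mapsto r=1/u$, and let $Q_1(dr)=rQ_0(dr)$. Both are probability measures, and
\[
G(t)=\int\frac{Q_1(dr)}{1+tr}=\frac1{\Phi(t)} .
\]
Let $X$ have law $Q_j$ in group $j$, so that $r(X)=X$. Let $y=d\,h(X)$, where $h(r)=-3/(1+r)$ is bounded and increasing. For $t\ne1$,
\[
\frac{1}{(1+r)(1+tr)}=\frac1{t-1}\Big(\frac{t}{1+tr}-\frac1{1+r}\Big).
\]
With $t=s/(1-s)$ and $G(1)=1/3$, Lemma \ref{lem:strata} gives
\[
\tau(s)=-\frac{3tG(t)-1}{(t-1)G(t)}=-\frac{3t-\Phi(t)}{t-1}=-1-f(t).
\]
The case $t=1$ follows by continuity. Since $\tau(s)$ is not constant, neither is $r$, so Assumptions \ref{a2} and \ref{a3} hold. Taking limits gives $\tau_1=-1$ and $\tau_0=-2$, and hence $W(s)=f(t)$, as required.

\medskip\noindent\emph{Part (c).} By Lemma \ref{lem:strata}(iii), we may choose $h$ freely among bounded functions. For $h=\mathbf 1\{\lambda\ge b-\epsilon\}$,
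\[
\frac AB=\frac{\E_Q[\lambda(\lambda-m_1)\mid\lambda\ge b-\epsilon]}{\E_Q[\lambda-\rho\mid\lambda\ge b-\epsilon]}\longrightarrow c_b\qquad\text{as }\epsilon\downarrow0 .
\]
For $h=-\mathbf 1\{\lambda\le a+\epsilon\}$, the ratio tends to $c_a$ in the same way. For small $\epsilon$, convex combinations of these two functions are nondecreasing and have $B>0$. By continuity they attain every intermediate value of $A/B$.

\medskip\noindent\emph{Part (d).} Since $\phi$ is not monotone, there are $x_1<x_2<x_3$ such that $\phi(x_2)$ is strictly above both $\phi(x_1)$ and $\phi(x_3)$, or strictly below both. Use these points as propensity scores. The covariance of $\lambda$ and $\phi(\lambda)$ has opposite signs under the masses $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$. By continuity it vanishes for some strictly positive masses, and then $\tau_1=\tau_0=\E_Q\phi(\lambda)$. If $\tau$ also had this value, $\phi(\lambda)-\E_Q\phi(\lambda)$ would be orthogonal to $1$, $\lambda$, and $\lambda^2$. These span all functions on three points, so $\phi$ would be constant on them, a contradiction. \qed

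\section{Extensions}

\subsection{Variance Ratios and the Original Weight}\label{app:linear}

Consider case (L). After a linear change of coordinates, $\Sigma_0=I$ and $\Sigma_1=\mathrm{diag}(\kappa_1,\dots,\kappa_K)$, where the $\kappa_i$ are the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. Let $\Delta=\E_1X-\E_0X$, let $\beta_j$ be the slope vector of $\mu_j$, and write $\omega_i=\omega(s,\kappa_i)$.

The normal equations for (\ref{crit}) show that the $i$th pooled slope is $(1-\omega_i)\beta_{0i}+\omega_i\beta_{1i}$. Moreover, $\tau(s)$ equals $\E_1y-\E_0y$ minus $\Delta$ times the pooled slope vector. The same expression with $\beta_0$ gives $\tau_1$, and with $\beta_1$ it gives $\tau_0$. Hence
\[
\tau(s)=\tau_1-\sum_i\Delta_i(\beta_{1i}-\beta_{0i})\,\omega_i,\qquad \tau_1-\tau_0=\sum_i\Delta_i(\beta_{1i}-\beta_{0i}).
\]
Stieltjes inversion also applies to finite signed measures. So, under Assumption \ref{a3},
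\[
\nu(\{\kappa\})=\frac{1}{\tau_1-\tau_0}\sum_{i:\,\kappa_i=\kappa}\Delta_i(\beta_{1i}-\beta_{0i}).
\]

Next, let $w_0(s)$ be the weight in (\ref{w0}), recomputed in the population with treated share $s$. By the Sherman--Morrison formula, the slopes in the projection of $d$ on $X$ are a common positive multiple of $\Delta_i/(1-s+s\kappa_i)$. Substituting into (\ref{w0}) gives
\begin{equation}\label{w0s}
w_0(s)=\sum_i\pi_i\omega_i,\qquad \pi_i=\frac{\Delta_i^2(1-\omega_i)}{\sum_l\Delta_l^2(1-\omega_l)}.
\end{equation}

\begin{proposition}
Fix $\Sigma_0$ and $\Sigma_1$, and let $C=\max_i\kappa_i/\min_i\kappa_i$. The function $w_0(s)$ is nondecreasing for every $\Delta\ne0$ if and only if $C\le17+12\sqrt2$.
\end{proposition}

\begin{proof}
With respect to $\logit s$, the derivatives of $\omega_i$ and $\log(1-\omega_i)$ are $\omega_i(1-\omega_i)$ and $-\omega_i$. Differentiating (\ref{w0s}) gives
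\[
\frac{dw_0}{d\logit s}=w_0(1-w_0)-2\Var_\pi(\omega).
\]
Let $\omega_-$ and $\omega_+$ be the smallest and largest $\omega_i$. Averaging $(\omega_+-\omega_i)(\omega_i-\omega_-)\ge0$ yields the familiar bound $\Var_\pi(\omega)\le(\omega_+-w_0)(w_0-\omega_-)$. Let $o_-\le o\le o_+$ be the odds of $\omega_-$, $w_0$, and $\omega_+$, so that $o_+/o_-=C$. Then
\[
\frac{\Var_\pi(\omega)}{w_0(1-w_0)}\le\frac{(o_+-o)(o-o_-)/o}{(1+o_+)(1+o_-)}\le\frac{(\sqrt{o_+}-\sqrt{o_-})^2}{(\sqrt{o_+}+\sqrt{o_-})^2}=\Big(\frac{\sqrt C-1}{\sqrt C+1}\Big)^2 .
\]
The second step uses $o+o_+o_-/o\ge2\sqrt{o_+o_-}$ and $1+o_+o_-\ge2\sqrt{o_+o_-}$. Equality holds throughout if $s$ is chosen so that $o_+o_-=1$ and $\Delta$ is chosen so that $\pi$ puts mass $1/2$ on each extreme. The final bound is at most $1/2$ exactly when $\sqrt C\le3+2\sqrt2$.
\end{proof}

\subsection{Instrumental Variables}

Let the groups be defined by a binary instrument $z$, so that $s$ is the share with $z=1$. Suppose that Assumption \ref{a1}(N) holds with $z$ in place of $d$. Let subscripts $y$ and $d$ distinguish the objects defined from the outcome and from the binary treatment, and suppose that $\theta_d(X)>0$. The partially linear IV estimand is $\tau_{IV}(s)=\tau_y(s)/\tau_d(s)$. Let
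\[
\Lambda_j=\frac{\E_j[\theta_y(X)]}{\E_j[\theta_d(X)]},\qquad j=0,1 .
\]
Under the conditional version of the assumptions of Imbens and Angrist (1994), $\Lambda_1$ and $\Lambda_0$ are the average effects on treated and untreated compliers. The ratio $h_y/h_d$ is then the complier effect at a given value of the instrument propensity score.

\begin{proposition}
If $h_y/h_d$ is monotone and not almost surely constant, then (\ref{mix}) holds with $\tau_{IV}(s)$, $\Lambda_1$, and $\Lambda_0$ in place of $\tau(s)$, $\tau_1$, and $\tau_0$, for a probability measure $\nu$ concentrated on $[r_-,r_+]$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:pick} with $dP\propto h_d\,dQ_1$ and $h=h_y/h_d$. The integrability condition holds because $\int(h_d+|h_y|)\,d(Q_1+Q_0)<\infty$. By Lemma \ref{lem:strata}, $T_0=\Lambda_1$, $T_\infty=\Lambda_0$, and $T(s/(1-s))=\tau_{IV}(s)$.
\end{proof}

Słoczyński (2018) derives an IV analogue of his representation, and Tian, Yang, and Ding (2026) prove bracketing under this monotonicity condition. The proposition adds that the weight on $\Lambda_0$ rises with $s$ and lies within the range of the instrument propensity score.

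\subsection{Poisson Regression}

Suppose that Assumption \ref{a1}(N) holds, $X$ takes finitely many values, $y\ge0$, and $\mu_0(X),\mu_1(X)>0$. Let $c(s)$ be the treatment coefficient in the Poisson regression with stratum effects, which maximizes
\[
s\,\E_1\big[y(c+g(X))-e^{c+g(X)}\big]+(1-s)\,\E_0\big[y\,g(X)-e^{g(X)}\big].
\]
The ratio effect in group $j$ is $\Theta_j=\E_j[\mu_1(X)]/\E_j[\mu_0(X)]$. Let $\bar\mu_j(r)=\E_0[\mu_j(X)\mid r(X)=r]$. Munroe, Newton, and Shah (2026) describe the cell-level weights of Poisson regression. The next result gives its weights on the two groups.

\begin{proposition}
If $\bar\mu_1/\bar\mu_0$ is monotone and not constant, then $e^{c(s)}=[1-\widetilde W(s)]\,\Theta_1+\widetilde W(s)\,\Theta_0$, where $\widetilde W(s)$ increases strictly from zero to one.
\end{proposition}
\begin{proof}
The objective is strictly concave. With $t=s/(1-s)$, the first-order condition for $g$ gives $e^{g}=(tr\mu_1+\mu_0)/(1+te^cr)$. The condition for $c$ then becomes
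\[
\E_1\Big[\frac{\mu_1(X)-e^c\mu_0(X)}{1+te^c\,r(X)}\Big]=0 .
\]
In the notation of Lemma \ref{lem:pick}, with $dP\propto\bar\mu_0\,dQ_1$ and $h=\bar\mu_1/\bar\mu_0$, this says that $e^c=T(v)$ for $v=te^c$. Equivalently, $t=v/T(v)=vG(v)/H(v)$.

The function $vG(v)$ is strictly increasing, $H(v)$ is positive and decreasing, and $T$ is bounded away from zero and infinity. Hence there is a unique solution $v$, and it increases strictly from $0$ to $\infty$ with $t$. Since $T_0=\Theta_1$ and $T_\infty=\Theta_0$, Lemma \ref{lem:pick} gives the claim with $\widetilde W=\int v\kappa(1+v\kappa)^{-1}\nu(d\kappa)$.
\end{proof}

\subsection{Nonbinary Treatments}

Let $d$ and $y$ be any square-integrable variables with $\Var(d\mid X)>0$. Suppose that the conditional slope $\theta(X)=\Cov(y,d\mid X)/\Var(d\mid X)$, studied by Graham and Pinto (2022), is bounded. Let $\tau$ be the partially linear coefficient and $R^2=\Var[\E(d\mid X)]/\Var(d)$.

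\begin{proposition}
Under these conditions,
\[
\left|\,\tau-\E\Big[\frac{(d-\E d)^2}{\Var(d)}\,\E[\theta(X)\mid d]\Big]\right|\le R^2\osc(\theta).
\]
\end{proposition}
\begin{proof}
We have $\tau=\E[\Var(d\mid X)\theta(X)]/\E[\Var(d\mid X)]$. Multiply the identity
\[
\E[(d-\E d)^2\mid X]=\Var(d\mid X)+[\E(d\mid X)-\E d]^2
\]
by $[\theta(X)-\tau]/\Var(d)$ and take expectations. The first term on the right contributes zero. The second contributes at most $R^2\osc(\theta)$ in absolute value.
\end{proof}

Up to this error, each treatment level is weighted in proportion to its share times its squared distance from the mean treatment. For a binary treatment, the weight on the treated is $\rho(1-\rho)^2/[\rho(1-\rho)]=1-\rho$. The smaller group receives more weight because it lies farther from the mean.

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
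\setlength{\parskip}{3pt}
\noindent\hspace*{-1.5em}Angrist, J. D. (1998). Estimating the labor market impact of voluntary military service using Social Security data on military applicants. \emph{Econometrica}, 66, 249--288.

Aronow, P. M. and Samii, C. (2016). Does regression produce representative estimates of causal effects? \emph{American Journal of Political Science}, 60, 250--267.

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. \emph{Biometrika}, 110, 615--629.

Elder, T. E., Goddeeris, J. H., and Haider, S. J. (2010). Unexplained gaps and Oaxaca--Blinder decompositions. \emph{Labour Economics}, 17, 284--290.

Graham, B. S. and Pinto, C. C. X. (2022). Semiparametrically efficient estimation of the average linear regression function. \emph{Journal of Econometrics}, 226, 115--138.

Humphreys, M. (2025). Bounds on the fixed effects estimand in the presence of heterogeneous assignment propensities. \emph{Journal of Causal Inference}. doi:10.1515/jci-2024-0040.

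Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62, 467--475.

Kwon, S. and Sun, L. (2025). Estimating treatment effects under bounded heterogeneity. arXiv:2510.05454.

Li, F., Morgan, K. L., and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{Journal of the American Statistical Association}, 113, 390--400.

Malyshkin, V. G. (2018). On Lebesgue integral quadrature. arXiv:1807.06007.

Matsouaka, R. A., Liu, Y., and Zhou, Y. (2022). Overlap, matching, or entropy weights: What are we weighting for? arXiv:2210.12968.

Matsouaka, R. A. and Zhou, Y. (2020). A framework for causal inference in the presence of extreme inverse probability weights: The role of overlap weights. arXiv:2011.01388.

Munroe, E., Newton, A., and Shah, M. (2026). Aggregating heterogeneous elasticities. arXiv:2603.12536.

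Poirier, A. and Słoczyński, T. (2026). Quantifying the internal validity of weighted estimands. arXiv:2404.14603, version of July 2026.

Schilling, R. L., Song, R., and Vondraček, Z. (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd edition. De Gruyter.

Słoczyński, T. (2018). A general weighted average representation of the ordinary and two-stage least squares estimands. Working paper.

Słoczyński, T. (2022). Interpreting OLS estimands when treatment effects are heterogeneous: Smaller groups get larger weights. \emph{Review of Economics and Statistics}, 104, 501--509. arXiv:1810.01576.

Tian, P., Yang, F., and Ding, P. (2026). Introducing the CP-plot for causal inference with observational studies. arXiv:2606.11715.
\par
\endgroup

\end{document}
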